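# Optimal approximation rates of finite element networks with trainable vertices on the square

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lagrange finite element function is represented exactly by a sparsely connected neural network whose connections are fixed by the mesh. Training the mesh vertices turns this network into an $r$-adaptive method. We determine its approximation rates on the unit square, with no logarithmic loss. Start from any quasi-uniform mesh with about $n^2$ elements of degree $p$, and let $1\le k\le p$, $1\le\tau\le2$, $(k,\tau)\ne(1,1)$. For functions in $W^{k+1,\tau}$ with zero boundary values, the worst-case $H^1$ error over all untangled vertex positions is of order $n^{-k}$. This is the rate of adaptive bisection. Without boundary conditions the exact order is $n^{-k+1/\tau-1/2}$. For $W^{2,1}$ the order $n^{-1}$ fails. The upper bounds follow from a mesh emulation theorem: vertex movement reproduces, to any accuracy, the Dirichlet space of every shape-regular mesh whose reciprocal mesh size has $L^q$ norm at most a small multiple of $n$, for a fixed $q>2$. The proof combines optimal transport with planar graph routing. The moved meshes may contain very thin elements, and no claim is made about training algorithms.

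## 1. Introduction

A sparsely connected network gains efficiency by fixing in advance which neurons interact. Its approximation power then depends on how much its weights can adapt within that pattern. Finite element networks pose this question in a classical form. Their connections encode the connectivity of a mesh, and their weights encode vertex positions and nodal values. Training all these parameters is $r$-adaptivity, or mesh movement. Its natural competitor is $h$-adaptivity, which inserts elements where they are needed and so changes the architecture. In one dimension, moving knots produces every partition with the same number of intervals. In two dimensions a fixed connectivity is a real constraint.

Exact network representations of linear finite elements were given by He, Li, Xu and Zheng [1], and higher orders are treated in [2, 3]. Hao, Huang and Yi [3] express the weights of a mesh-induced network explicitly through the vertex coordinates and propose training those coordinates. Related networks with movable nodes are studied numerically in [4, 5]. Moving mesh methods are surveyed by Budd, Huang and Russell [6]. They commonly equidistribute element areas by prescribing a Jacobian. A small area, however, does not imply a small diameter, and the Jacobian cannot in general be prescribed by a bi-Lipschitz map [7]. Caru, Pardo and Muñoz-Matute [8] observe reduced orders when only tensor-product knots are moved. For $h$-adaptivity the theory is well developed: bisection attains optimal rates for smoothness classes strictly above the Sobolev embedding line [9, 10]. We know of no published counterpart for a fixed two-dimensional connectivity.

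This work supplies that counterpart on the square. Moving one mesh onto another amounts to drawing a planar graph in a grid. The recursive layouts of Leiserson [11] and Valiant [12] allow crossings and lose logarithmic factors, because they reserve routing channels at every scale. We borrow their recursive structure, but cut only where the mesh density has grown by a large factor. The resulting cells have unrelated sizes and positions. An optimal transport construction makes room for all of them at once, at constant cost.

The contributions are as follows.

1. On the square, every mesh with element diameters at most $1/n$ can be moved to emulate the Dirichlet space of any shape-regular mesh with $\|h^{-1}\|_{L^q}\le cn$, where $q>2$. A similar condition on the boundary gives the full space (Theorem 2.1).
2. For subcritical Sobolev classes with zero boundary values, vertex movement attains the rate of adaptive bisection exactly (Theorem 3.1).
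3. Without boundary conditions, we find the exact, smaller exponent. We also show that the conclusions fail at the endpoints $q=2$ and $W^{2,1}$.

Section 2 proves the emulation theorem. Section 3 derives the rates and their sharpness, and Section 4 lists what remains open.

## 2. Mesh-induced neural network with trainable vertices

We first define the network space and state the main theorem. We then separate points by a Lipschitz homeomorphism, use this to assemble lattice drawings of graphs, and finally convert a drawing into vertex positions.

### 2.1. Lagrange finite element spaces on relocated meshes

Let $\Omega=(0,1)^2$. All meshes are conforming triangulations, and elements are closed. Write $h_K=\operatorname{diam}K$, and let $h_{\mathcal T}(x)$ be the largest diameter of an element of $\mathcal T$ containing $x$. Let $V^p(\mathcal T)$ be the continuous piecewise polynomials of degree at most $p$, and put $V_0^p(\mathcal T)=V^p(\mathcal T)\cap H_0^1(\Omega)$.

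A *relocation* of a mesh $\mathcal K$ is a homeomorphism $\Psi$ of $\overline\Omega$ that is affine on each element and fixes the four corners. Thus boundary vertices slide along their sides, and no element collapses or inverts. Set
$$
\Sigma^p(\mathcal K)=\bigcup_\Psi V^p(\Psi\mathcal K),\qquad 
\Sigma_0^p(\mathcal K)=\bigcup_\Psi V_0^p(\Psi\mathcal K).
$$
The networks of [3] for the meshes $\Psi\mathcal K$ all have the same architecture. Hence $\Sigma^p(\mathcal K)$ is the set of functions realized by one network with trainable vertices and nodal values. Closures below are taken in $H^1(\Omega)\cap C(\overline\Omega)$.

**Theorem 2.1 (Emulation by vertex movement).** *Let $q>2$, $r>1$ and $\theta>0$. There is $C=C(q,r,\theta)$ with the following property. Let $\mathcal T$ be a mesh of $\Omega$ with all angles at least $\theta$. Let $\mathcal K$ be any mesh of $\Omega$ with element diameters at most $1/n$, and let $p\ge1$.*

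*(i) If $n\ge C\|h_{\mathcal T}^{-1}\|_{L^q(\Omega)}$, then $V_0^p(\mathcal T)\subset\overline{\Sigma_0^p(\mathcal K)}$.*

*(ii) If $n\ge C\big(\|h_{\mathcal T}^{-1}\|_{L^q(\Omega)}+\|h_{\mathcal T}^{-1}\|_{L^r(\partial\Omega)}\big)$, then $V^p(\mathcal T)\subset\overline{\Sigma^p(\mathcal K)}$. Moreover, some relocation satisfies $h_K\le\min_Kh_{\mathcal T}$ for every $K\in\Psi\mathcal K$.*

For comparison, $\|h_{\mathcal T}^{-1}\|_{L^2(\Omega)}^2$ is equivalent to the number of elements of $\mathcal T$. The rest of this section proves the theorem constructively.

We use bisection meshes of $\widehat Q=[0,1]^2$ and of $\widehat T=\operatorname{conv}\{(0,0),(1,0),(0,1)\}$. Generation zero consists of the two halves of $\widehat Q$, or of $\widehat T$ alone. Each triangle is bisected through the midpoint of its hypotenuse, so generation $j$ has diameter $h_j=2^{(1-j)/2}$. The next lemma is standard; compare [13].

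**Lemma 2.2.** *(a) Let $\mathcal S$ be a finite set of these triangles that contains all ancestors of its members. There is a conforming mesh in which every member of $\mathcal S$ has been bisected, and every bisected triangle $K$ lies within distance $C_0h_K$ of a member of $\mathcal S$ of the same generation.*

*(b) If $\ell$ is $1$-Lipschitz with values in $(0,3]$, there is a bisection mesh with $c\ell\le h_K\le\ell$ on every element $K$.*

*Proof.* A mesh is conforming if each bisected triangle has its mate bisected too, the mate being the triangle of the same generation across the hypotenuse. Close $\mathcal S$ under taking mates and parents. An added triangle of generation $j$ is joined to a member of $\mathcal S$ by a chain of touching triangles, with at most two in each generation $i\ge j$. It therefore lies within $C_0h_j$ of that member, and hence of its ancestor of generation $j$. This proves (a). For (b), take $\mathcal S=\{K:h_K>\min_K\ell\}$. ∎

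### 2.2. Separation of points by optimal transport

The following lemma expands arbitrary points into balls of prescribed radii. Only the total volume of the balls matters.

**Lemma 2.3.** *Let $x_1,\dots,x_M\in\mathbb R^d$ be distinct, let $s_1,\dots,s_M>0$, and let $\varepsilon>0$. There is an orientation-preserving homeomorphism $\Theta$ of $\mathbb R^d$ such that*
$$
\operatorname{Lip}\Theta\le C_d,\qquad 
\sup_y|\Theta(y)-y|\le C_d\Big(\sum_i s_i^d\Big)^{1/d},
$$
*and, for each $i$, some ball of radius $s_i$ is mapped into $B(x_i,\varepsilon)$. The constant $C_d$ depends only on $d$.*

*Proof.* By scaling, assume $\sum s_i^d=4^{-d}$. We treat the points in rounds.

*Step 1: cells of prescribed volume.* Let $y_i$, $i\in I$, be distinct points, where $I\subset\{1,\dots,M\}$. Put
$$
w=\sum_{i\in I}s_i^d,\qquad \eta=w^{1/(2d)}\le\tfrac12,\qquad t_i=s_i/\eta .
$$
Then $\sum t_i^d=\eta^d$. Let $B$ be the closed ball of radius $\eta$ about the origin. The semi-discrete transport theorem [14, 15] gives numbers $c_i$ such that, with $\psi(v)=\max_i(v\cdot y_i-c_i)$, the cells
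$$
V_i=\{v\in B:\psi(v)=v\cdot y_i-c_i\}
$$
have the prescribed volumes $|B(0,t_i)|$.

The convex function $\phi(y)=\max_{v\in B}(v\cdot y-\psi(v))$ satisfies $\partial\phi\subset B$ and $V_i\subset\partial\phi(y_i)$. Its proximal map $P=(\mathrm{id}+\partial\phi)^{-1}$ is defined everywhere, monotone and $1$-Lipschitz [16]. It moves points by at most $\eta$ and equals $y_i$ on $y_i+V_i$. In particular, the sets $y_i+V_i$ are disjoint.

*Step 2: selection.* Examine the indices in order of decreasing $t_i$. Select $i$ if $y_i+V_i$ contains a point $p_i$ outside the balls $B(p_k,2t_k)$ of all previously selected indices. The selected balls $B(p_i,t_i)$ are disjoint. Every rejected cell $y_i+V_i$ is covered by the doubled selected balls, so
$$
\sum_{\text{rejected}}t_i^d\le2^d\sum_{\text{selected}}t_i^d.
$$
Thus the rejected indices carry weight at most $\gamma w$, where $\gamma=2^d/(2^d+1)$.

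On each selected ball, let $\pi$ be the radial map that changes the distance $t$ from $p_i$ to $(t-s_i)_+/(1-\eta)$. Let $\pi$ be the identity elsewhere. This map is continuous, and its derivative is symmetric with eigenvalues in $[0,(1-\eta)^{-1}]$. Hence it is monotone and $(1-\eta)^{-1}$-Lipschitz. It moves points by at most $\max s_i\le\eta$. For every selected $i$, the map $P\circ\pi$ equals $y_i$ on $B(p_i,s_i)$.

*Step 3: iteration.* Begin with $F_0=\mathrm{id}$ and all indices. Given $F_j$, choose $y_i\in F_j^{-1}(x_i)$ for each index not yet selected. Such points exist because a continuous map of bounded displacement is onto. Apply Steps 1 and 2, and set $F_{j+1}=F_j\circ P\circ\pi$.

Each round selects an index, so the process ends with a map $F$. Since $\eta_j\le\frac12\gamma^{j/(2d)}$, the displacement of $F$ is at most $2\sum\eta_j\le C$. Also,
$$
\operatorname{Lip}F\le\prod_j(1-\eta_j)^{-1}\le L,
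$$
where $L$ depends only on $d$. The preimage of a ball of radius $s$ under a surjective $L$-Lipschitz map contains a ball of radius $s/L$. Therefore $F$ equals $x_i$ on a ball of radius $s_i/L$.

Finally, replace each factor $f$ of $F$ by $(1-t)f+t\,\mathrm{id}$, with $t>0$ small. The new factors are strongly monotone and Lipschitz, hence orientation-preserving homeomorphisms. They obey the same bounds, and their composition converges uniformly to $F$ as $t\to0$. Applying this construction to the radii $Ls_i$ proves the lemma. ∎

### 2.3. Lattice layouts and their assembly

A *piece* $(D,G)$ consists of a closed triangle or square $D$ and a finite plane graph $G\subset D$ with straight edges and degrees at most three. We require that $G\cup\partial D$ be connected. We also require that $G\cap\partial D$ consist of vertices of degree one, none at a corner. These vertices are the *terminals*.

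A *layout of side $n$* is an orientation-preserving homeomorphism of $D$ onto a lattice square of side $n$. It must send $G$ into the lattice lines, vertices to lattice points, and terminals to points other than corners. Every piece has a layout, and the side of a layout can always be increased.

Because $G\cup\partial D$ is connected, a layout is obtained from any crossing-free lattice drawing that preserves the cyclic orders at the vertices and along the boundary.

**Lemma 2.4.** *Suppose a piece with $b$ terminals has a layout of side $n>b$. Then it has a layout in the concentric square of side $n+8b+2$ with its terminals at any prescribed positions in the correct cyclic order, chosen among the outward translates of the $4(n-1)$ non-corner boundary lattice points.*

*Proof.* Extend the terminals outward through concentric lattice squares. On each square, one path may travel sideways to a new position without passing another path, while the others continue straight. Call this a move.

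With $b$ moves the terminals can be packed into consecutive positions. With $b$ more, the block can be shifted by any amount up to $4(n-1)-b$, so two shifts give any rotation. A further $b$ moves unpack it. One last square serves as the boundary. ∎

**Proposition 2.5 (Assembly).** *Let $(D,G)$ be a piece with $D\in\{\widehat T,\widehat Q\}$. Triangulate $D$ into cells $D_i$ of diameter $\ell_i$ and with angles at least $\theta_0$. Assume that cell vertices avoid $G$ and that interior cell sides avoid the vertices of $G$. Suppose that, for some $\lambda$:*

- *each cell side $e$ has $\lambda|e|\ge1$ and meets $G$ in at most $\lambda|e|$ points;*
- *each piece $(D_i,G\cap D_i)$ has a layout of side $n_i\ge4\lambda\ell_i$.*

*Then $(D,G)$ has a layout of side at most $C(\theta_0)\big(\sum n_i^2\big)^{1/2}$.*

*Proof.* Write $tD_i$ for the dilate of $D_i$ about its barycenter $x_i$, and define $tD$ similarly. Let $b_i\le3\lambda\ell_i$ be the number of terminals of $D_i$. Note that $\lambda^2\le C\sum n_i^2$.

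*Step 1: guide curves.* On each cell side, place one point for each crossing of $G$, in the same order and evenly spaced in the middle half of the side. From each such point, draw a segment toward the barycenter of each adjacent cell $D_i$, ending on $\partial(\frac12D_i)$. For a point of $\partial D$, also draw the outward radial segment ending on $\partial(2D)$. The two segments at a point form a *wire*. By the angle condition, distinct wires are at least $c/\lambda$ apart.

*Step 2: a curved lattice.* Let $\delta=c'/\lambda$, with $c'$ sufficiently small in terms of $\theta_0$. Apply Lemma 2.3 to the points $C_2x_i/\delta$, where $C_2$ is its constant for $d=2$, with radii $n_i+8b_i+4$. Multiply the resulting map by $\delta/C_2$.

We obtain a $\delta$-Lipschitz homeomorphism $\Phi$ of the plane and lattice squares $R_i$ of side $n_i+8b_i+2$ with $\Phi(R_i)\subset\frac18D_i$. Moreover, $\Phi^{-1}(5D)$ lies in the interior of a lattice square $R_0$ of side at most $C(\sum n_i^2)^{1/2}$.

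Identify the lattice with its image under $\Phi$. Its faces then have diameter at most $2\delta$. For a set $X$, let $[X]$ be the graph formed by the edges of all faces meeting $X$. This graph lies within $2\delta$ of $X$, and it is connected whenever $X$ is connected.

The graphs $H_i=[\frac12D_i]$ and $H_0=[\mathbb R^2\setminus\operatorname{int}(2D)]$ are pairwise disjoint. For each wire $W$, choose a minimal path in $[W]$ between the two graphs at its ends. These paths are pairwise disjoint and meet the graphs $H_i,H_0$ only at their endpoints. Call those endpoints *sources*.

*Step 3: linking sources to squares.* Fix a cell with $b_i>0$. Choose $b_i$ consecutive *sinks* on the right side of $R_i$, among the positions allowed by Lemma 2.4. Delete all other vertices of $R_i$ from $H_i$. The remaining graph contains three families, each consisting of $b_i$ disjoint connected subgraphs.

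- Each source lies on a face containing a point $y\in\frac12D_i$, within $4\delta$ of its wire. Take $[X]$, where $X$ is the segment from $y$ to $(y+x_i)/2$. These graphs contain their sources and are disjoint for small $c'$.
- Take $[\partial(tD_i)]$ for $b_i$ evenly spaced values $t\in[0.3,0.4]$.
- From each sink, follow its lattice row to the right until it first reaches $\partial(\frac12D_i)$.

Every member of the second family meets every member of the other two. Deleting fewer than $b_i$ vertices leaves one member of each family intact, and so leaves a path from a source to a sink. By Menger's theorem, $b_i$ disjoint paths link the sources to the sinks. This use of concentric curves is standard in graph minor theory; compare [17].

The same argument works in $H_0\cap R_0$ for the $b\le4\lambda$ outer sources. Use outward radial segments for the first family and the curves $\partial(tD)$, $t\in[2.5,3]$, for the second. For the third, choose $b$ consecutive rows that meet $\Phi^{-1}(D)$, and follow them leftward from the right side of $R_0$ until they reach $2D$. Such rows exist because $\Phi^{-1}(D)$ contains a disc of radius $c/\delta>b+1$. Their right ends are the sinks, and all other vertices of $\partial R_0$ are deleted.

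*Step 4: insertion.* Each wire has now been replaced by a lattice path between two squares, and these paths are disjoint. Follow the paths from $R_i$ until they first meet $\partial D_i$. They form disjoint arcs across an annulus, and each arrives near its own crossing point from Step 1. They therefore leave $R_i$ in the cyclic order of the terminals of $D_i$. The same holds at $\partial R_0$.

By Lemma 2.4, the layout of $(D_i,G\cap D_i)$ can be inserted into $R_i$ with every terminal at the correct sink. A cell without terminals contains no part of $G$. We have drawn $G$ in $R_0$ without crossings and with the required cyclic orders. ∎

### 2.4. Layouts of graphs with density in $L^q$

**Proposition 2.6.** *Let $q>2$, $1<r<q/2$ and $\kappa\ge1$. Let $(D,G)$ be a piece with $D\in\{\widehat T,\widehat Q\}$. Suppose $\rho:D\to(0,\infty)$ has a $1$-Lipschitz reciprocal, and each closed disc $B(x,1/\rho(x))$ meets at most $\kappa$ edges of $G$. If*
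$$
m\ge\max\big\{1,\ \|\rho\|_{L^q(D)}+\|\rho\|_{L^r(\partial D)}\big\},
$$
*then the piece has at most $Am$ terminals and a layout of side at most $Am$, where $A=A(q,r,\kappa)$.*

*Proof.* Traverse a segment $e\subset D$ in steps of length $1/\rho(x)$, where $x$ is the start of the step. Each complete step contributes at least $1/2$ to $\int_e\rho$. Consequently,
$$
e\text{ meets at most }\kappa\Big(1+2\int_e\rho\Big)\text{ edges of }G. \tag{2.1}
$$
This bounds the number of terminals.

The Lipschitz condition also gives $\max\rho\le C(m_0)$ whenever $m\le m_0$. Indeed, a large value $\rho(x)=R$ forces $\|\rho\|_{L^q}^q\ge cR^{q-2}$. For $m\le m_0$ the number of edges is therefore bounded. There are only finitely many homeomorphism types of such pieces, so they have layouts of bounded side.

We now argue by induction on $\lceil\log_2m\rceil$. Let $\Lambda$ be a large number, fixed below. Constants denoted by $C$ do not depend on $\Lambda$ or $A$.

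*Step 1: a Whitney mesh.* We use a Calderón–Zygmund decomposition [18]. Let $E$ be the closed set of points $x\in D$ such that, for every $t>0$,
$$
\int_{B(x,t)\cap D}\rho^q\le(\Lambda m)^qt^2,\qquad
\int_{B(x,t)\cap\partial D}\rho^r\le(\Lambda m)^rt. \tag{2.2}
$$
Disjoint discs violating the first inequality have $\sum t^2\le\Lambda^{-q}$. Disjoint discs violating the second have $\sum t\le\Lambda^{-r}$, and hence $\sum t^2\le\Lambda^{-2r}$. Vitali's covering lemma gives
$$
|D\setminus E|\le C\Lambda^{-2r}. \tag{2.3}
$$
In particular, $E$ is nonempty for large $\Lambda$.

By Lemma 2.2(b), there is a bisection mesh with
$$
h_K\asymp(\Lambda m)^{-1}+\operatorname{dist}(x,E)\qquad(x\in K).
$$
Each element lies within $Ch_K$ of a point of $E$. Thus (2.2) holds, up to a constant, on every disc centered in $K$ with radius comparable to $h_K$.

*Step 2: sides with few crossings.* We take a perturbed barycentric subdivision of this mesh. Keep the old vertices and the midpoints of boundary edges. Choose every other new vertex in a disc of radius $ch_K$ about its usual position, first on the edges and then inside the elements. For small $c$, the resulting cells have angles bounded below by an absolute constant.

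Let $y$ be uniformly distributed in one of these discs, and let $z$ be a previously placed neighbor. Polar coordinates and Hölder's inequality give
$$
\mathbb E\int_{[z,y]}\rho^r
\le C\int_{B(z,Ch_K)\cap D}\frac{\rho(x)^r}{|x-z|}\,dx
\le C(\Lambda m)^rh_K.
$$
Here we used $q/r>2$. Each new vertex has at most six previously placed neighbors. By Markov's inequality, one choice of $y$ satisfies all its bounds, with a larger constant. Sides on $\partial D$ are controlled by (2.2). Hence every cell $D_i$, of diameter $\ell_i$, satisfies
$$
\int_{D_i}\rho^q\le C(\Lambda m)^q\ell_i^2,\qquad
\int_{\partial D_i}\rho^r\le C(\Lambda m)^r\ell_i. \tag{2.4}
$$
A further small perturbation puts the cells in general position relative to $G$. It preserves (2.4), since $\rho$ is continuous. By (2.1) and $\ell_i\ge c/(\Lambda m)$, the condition on sides in Proposition 2.5 holds with $\lambda=C\Lambda m$.

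*Step 3: recursion.* Let $F_i:\widehat T\to D_i$ be affine and orientation-preserving, and put $\rho_i=\|DF_i\|\,\rho\circ F_i$. Then $1/\rho_i$ is $1$-Lipschitz. The map $F_i$ sends $B(x,1/\rho_i(x))$ into the corresponding disc for $\rho$. By (2.4), the pulled-back piece satisfies the hypotheses with the same $\kappa$ and with
$$
m_i=C_1\Lambda m\ell_i\ge1,
$$
for a suitable $C_1$ independent of $\Lambda$.

Cells arising from elements that meet $E$ have $\ell_i\le C/(\Lambda m)$. There are at most $C\Lambda^2m^2$ of them. Their parameters $m_i$ are bounded independently of $\Lambda$, so they have layouts of side $n_i$ with $4\lambda\ell_i\le n_i\le C$.

By (2.3), the remaining cells satisfy
$$
\sum m_i^2\le C\Lambda^{2-2r}m^2.
$$
For large $\Lambda$, each has $m_i\le m/2$. By induction it has a layout of side $n_i=\lceil Am_i\rceil$, and $n_i\ge4\lambda\ell_i$ when $A$ is large.

Proposition 2.5 now yields a layout of side at most
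$$
C\Lambda m+CA\Lambda^{1-r}m.
$$
Choose $\Lambda$ so that $C\Lambda^{1-r}\le1/2$. Then choose $A\ge2C\Lambda$ large enough to cover the initial case $m\le2$. This closes the induction. ∎

### 2.5. Relocation of the vertices

We use Floater's form [19, Theorem 4.1] of Tutte's embedding theorem. Suppose the boundary of a triangulated disc is mapped homeomorphically onto the boundary of a convex polygon, and every interior vertex is placed at the average of its neighbors. The resulting piecewise affine map is injective if no interior edge with both endpoints on the boundary is mapped into the boundary.

*Proof of Theorem 2.1.* By decreasing $r$, assume $r<q/2$.

*Step 1: a convex partition.* In case (ii), put $\mathcal P=\mathcal T$. In case (i), move the boundary vertices of $\mathcal T$ slightly inward. On the bottom side use
$$
(x,0)\longmapsto\big(\delta+(1-2\delta)x,\ \delta+\delta x(1-x)\big),
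$$
and treat the other sides symmetrically. Join the four moved corners to the corners of $\Omega$. For small $\delta$, the moved triangles and the four collar polygons form a partition $\mathcal P$ into strictly convex polygons.

For $v\in V_0^p(\mathcal T)$, retain its nodal values on the moved triangles and extend by zero. The resulting functions converge uniformly to $v$ as $\delta\to0$. Their gradients are bounded and converge almost everywhere. In both cases, it therefore suffices to approximate a continuous function $v$ that is piecewise polynomial of degree $p$ on a fixed $\mathcal P$.

Mark the points at distance $\varepsilon$ from the ends of every edge of $\mathcal P$, and cut off each polygon corner along the chord between its two marks. The corners removed at a vertex $z$ unite into a convex polygon $P_z$, whose marked vertices lie on a circle. Together with the truncated polygons, these form a partition $\mathcal P_\varepsilon$ into strictly convex polygons. Here $z$ is retained as a vertex only if it is a corner of $\Omega$.

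Let $G$ consist of the edges of $\mathcal P_\varepsilon$ not contained in $\partial\Omega$. Then $(\overline\Omega,G)$ is a piece, and its homeomorphism type is independent of small $\varepsilon$.

*Step 2: a layout.* Define
$$
\frac1{\rho(x)}=\frac14\inf_{y\in\overline\Omega}\big(h_{\mathcal T}(y)+|x-y|\big),\qquad x\in\mathbb R^2.
$$
This function is $1$-Lipschitz. Shape regularity gives $h_{\mathcal T}(x)\le C(h_{\mathcal T}(y)+|x-y|)$, so $\rho\le C/h_{\mathcal T}$ on $\overline\Omega$.

On $B(x,2/\rho(x))\cap\overline\Omega$ we have $h_{\mathcal T}\ge2/\rho(x)$. This disc thus meets a bounded number of elements. In case (ii), Proposition 2.6 applies directly when $\varepsilon$ is small.

In case (i), draw the same graph in $[-1,2]^2$ by leaving $\mathcal T$ in place, joining its corners to those of the larger square, and truncating as before. Folding $[-1,2]^2$ onto $\overline\Omega$ does not decrease $\rho$. Hence the $L^q$ norm of $\rho$ on the larger square is at most $C\|h_{\mathcal T}^{-1}\|_{L^q(\Omega)}$. On its boundary, $\rho\le4$. Proposition 2.6 applies after rescaling.

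In either case, Lemma 2.4 lets us put the terminals from each side of $\Omega$ on the corresponding side of the layout. If the constant in the theorem is large enough, this layout has side at most $n/20$.

*Step 3: transfer to $\mathcal K$.* Rescale the layout to $\overline\Omega$ and put $h=1/n$. The lattice spacing is at least $20h$. For each lattice point $x$ on the drawing, let $X_x$ be the connected graph formed by the edges of all elements of $\mathcal K$ meeting $B(x,5h)$.

For each lattice segment $[x,y]$ of the drawing, choose a minimal path from $X_x$ to $X_y$ among the edges of elements meeting that segment. This path lies within $h$ of the segment and avoids both discs of radius $5h$. The chosen paths are therefore disjoint and avoid $\partial\Omega$.

Within $X_x$, join their at most three endpoints by a minimal tree. At a terminal, use instead a minimal path to $\partial\Omega$. The cyclic orders are preserved, because the paths leave $B(x,8h)$ near their original lattice directions. We obtain a homeomorphism of the square, fixing its corners, that sends every edge of $\mathcal P_\varepsilon$ to an edge path of $\mathcal K$.

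Suppose one of these paths has a chord in $\mathcal K$. That chord lies in a face adjacent to the path. This remains true if it joins the two ends of the path, since a convex polygon containing both ends of an edge contains the edge. Replacing the intervening subpath by the chord therefore preserves the embedding. Repeat until no path has a chord. Boundary paths are straight and have none.

*Step 4: vertex positions.* Place the vertices of each path evenly on the corresponding edge of $\mathcal P_\varepsilon$. Within each face, place every other vertex at the average of its neighbors. The polygons are strictly convex and the paths have no chords, so Floater's theorem applies to each face. Together these maps form a relocation $\Psi_\varepsilon$.

Let $v_\varepsilon$ be the Lagrange interpolant of $v$ on $\Psi_\varepsilon\mathcal K$. It equals $v$ outside the polygons $P_z$. Inside $P_z$, the mesh is a dilate of one fixed mesh as $\varepsilon$ varies. Since $v$ is Lipschitz, $\nabla v_\varepsilon$ is bounded independently of $\varepsilon$. Thus $v_\varepsilon\to v$ uniformly and in $H^1$. Zero boundary values are preserved.

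Finally, in case (ii), each relocated element lies in an element of $\mathcal T$ or has diameter at most $2\varepsilon$. This gives the diameter bound for small $\varepsilon$. ∎

## 3. Application

We now determine the approximation rates of the network. Let $\mathcal K_n$ be a family of meshes of $\Omega$ with element diameters at most $1/n$ and inradii at least $c/n$. Define
$$
E_n(u)=\inf_{v\in\Sigma^p(\mathcal K_n)}|u-v|_{H^1},\qquad
E_n^0(u)=\inf_{v\in\Sigma_0^p(\mathcal K_n)}|u-v|_{H^1}.
$$

**Theorem 3.1 (Exact rates).** *Let $1\le k\le p$ be integers, let $1\le\tau\le2$, and put $\beta=1/\tau-1/2$. Let $U=\{u\in W^{k+1,\tau}(\Omega):|u|_{W^{k+1,\tau}}\le1\}$. If $(k,\tau)\ne(1,1)$, then for all sufficiently large $n$,*
$$
\sup_{u\in U\cap H_0^1}E_n^0(u)\asymp n^{-k},\qquad
\sup_{u\in U}E_n(u)\asymp n^{-k+\beta}.
$$
*If $(k,\tau)=(1,1)$, the first supremum is at least $cn^{-1/2}$.*

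With $N\asymp n^2$ elements, the first rate is $N^{-k/2}$, as for adaptive bisection. The unmoved mesh gives $n^{-k+2\beta}$. Vertex movement therefore recovers the whole loss in the exponent for zero boundary values, and exactly half of it otherwise.

### 3.1. Upper bounds

Put $e(K)=\inf_{P\in P_p}|u-P|_{H^1(K)}$. Veeser's localization theorem [20] states that, on shape-regular meshes of $\Omega$,
$$
\inf_{v\in V^p(\mathcal T)}|u-v|_{H^1}^2\le C\sum_{K\in\mathcal T}e(K)^2. \tag{3.1}
$$
The same holds with $V_0^p(\mathcal T)$ if $u\in H_0^1$. The sum on the right does not increase under refinement.

We prove a more general estimate, which also allows $\tau<1$. Its hypothesis is the kind of local bound used for Besov classes in [9, 10].

**Proposition 3.2.** *Let $0<\tau\le2$, $\alpha>0$, $\beta=1/\tau-1/2$ and $s=\alpha+2\beta$. Suppose $u\in H^1(\Omega)$ satisfies*
$$
\sum_{K\text{ of generation }j}e(K)^\tau\le h_j^{\alpha\tau}\qquad(j\ge0). \tag{3.2}
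$$
*Then $E_n(u)\le Cn^{-s+\beta}$ for large $n$. If $u\in H_0^1$, then $E_n^0(u)\le Cn^{-s}$. The constants and the lower bound on $n$ are independent of $u$.*

*Proof.* Let $m\ge1$ and $\epsilon=m^{-s-1}$. First take $u\in H_0^1$ and $\mathcal S=\{K:e(K)>\epsilon\}$. By (3.2), the number of members of generation $j$ satisfies
$$
N_j\le C\min\{h_j^{-2},\ m^2(mh_j)^{\alpha\tau}\}. \tag{3.3}
$$
In particular, $\#\mathcal S\le Cm^2$. Let $\mathcal T$ be the mesh given by Lemma 2.2(a). It refines a partition into at most $Cm^2$ triangles with $e(K)\le\epsilon$. By (3.1), its best error is at most $Cm\epsilon=Cm^{-s}$.

The mesh has at most $CN_j$ elements of generation $j+1$. For $2<q<2+\alpha\tau$, summing (3.3) gives
$$
\|h_{\mathcal T}^{-1}\|_{L^q}^q\le C+C\sum_jN_jh_j^{2-q}\le Cm^q. \tag{3.4}
$$
Apply Theorem 2.1(i) with $m$ a small multiple of $n$.

For general $u$, call $K$ *near the boundary* if $\operatorname{dist}(K,\partial\Omega)\le(C_0+1)h_K$. Give these triangles the larger threshold $\epsilon'=m^{-s-1+1/\tau}$, and give the others the threshold $\epsilon$. Let $\mathcal S$ contain $K$ if $K$ and all its ancestors exceed their thresholds.

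Estimates (3.3) and (3.4) persist. The number of members of generation $j$ near the boundary is
$$
N_j'\le C\min\{h_j^{-1},\ m(mh_j)^{\alpha\tau}\}.
$$
By Lemma 2.2(a), at most $CN_j'$ elements of generation $j+1$ touch $\partial\Omega$. Hence, for $1<r<1+\alpha\tau$,
$$
\|h_{\mathcal T}^{-1}\|_{L^r(\partial\Omega)}^r\le C+C\sum_jN_j'h_j^{1-r}\le Cm^r.
$$
A triangle near the boundary has its parent near the boundary. Thus the partition obtained by bisecting $\mathcal S$ has at most $Cm$ such triangles. By (3.1), the best error on $\mathcal T$ is at most
$$
C(m\epsilon+m^{1/2}\epsilon')\le Cm^{-s+\beta}.
$$
Theorem 2.1(ii) completes the proof. ∎

The Bramble–Hilbert lemma and Sobolev embedding give
$$
e(K)\le Ch_K^{k-2\beta}|u|_{W^{k+1,\tau}(K)}.
$$
The exponent $\alpha=k-2\beta$ is positive unless $(k,\tau)=(1,1)$. Proposition 3.2 therefore proves the upper bounds in Theorem 3.1.

### 3.2. Lower bounds

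Choose a smooth radial function $\varphi$, supported in the open annulus $\mathcal A=\{1/2<|x|<1\}$, that takes the values $0$ and $1$ alternately on $p+2$ concentric circles in $\mathcal A$.

**Lemma 3.3.** *There is $c_0>0$ such that, if $v$ is a continuous piecewise polynomial of degree $p$ on any mesh and $|\varphi-v|_{H^1(\mathcal A)}<c_0$, then no element meets both boundary circles of $\mathcal A$. The same $c_0$ works for all translates and dilates.*

*Proof.* Add a constant to $v$ and apply Poincaré's inequality, so that $\|\varphi-v\|_{H^1(\mathcal A)}\le Cc_0$. By Fubini's theorem and the one-dimensional Sobolev inequality, near each of the $p+2$ circles there is a circle on which $|\varphi-v|<1/4$, provided $c_0$ is small. These circles can be chosen so that $\varphi$ is alternately below $1/4$ and above $3/4$.

An element meeting both boundary circles would contain a segment on which the polynomial $v-1/2$ changes sign $p+1$ times. This is impossible. The last assertion follows from the scale invariance of the $H^1$ seminorm. ∎

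*Proof of the lower bounds in Theorem 3.1.* Let $v\in\Sigma^p(\mathcal K_n)$, and take $m=\lceil Cn\rceil$ with $C$ large. Call an annulus *resolved* if its error is less than $c_0$.

*Zero boundary values.* Let $u$ be the sum of $m^2$ copies of $\varphi$, of outer radius $1/(2m)$, centered in the cells of a square grid. Then $|u|_{W^{k+1,\tau}}\asymp m^{k+1}$. Each resolved annulus encloses a whole element, and there are only $O(n^2)$ elements. At least half the annuli are therefore unresolved, so $|u-v|_{H^1}\ge cm$. Normalization gives $cn^{-k}$.

*General boundary values.* Take a smooth function supported in the unit disc whose restriction to the horizontal diameter is not a polynomial. Let $u$ be the sum of $m$ disjoint copies, of radius $1/(2m)$, centered on the bottom side. Then $|u|_{W^{k+1,\tau}}\asymp m^{k+1-1/\tau}$.

The mesh has $O(n)$ boundary vertices, so $v$ is a polynomial on at least half of the $m$ diameters. The trace and Poincaré inequalities give an error of at least $c$ on each corresponding half-disc. Thus $|u-v|_{H^1}\ge cm^{1/2}$, and normalization gives $cn^{-k+\beta}$.

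*The critical case.* Let $x_0$ be the center of $\Omega$, and put
$$
u(x)=\sum_{j=2}^{m+1}\varphi\big(2^j(x-x_0)\big).
$$
Then $|u|_{W^{2,1}}\asymp m$. Every element of $\mathcal K_n$ is joined to the boundary by a chain of $O(n)$ touching elements, and relocation preserves such chains. A chain starting at $x_0$ meets the inner circle of every annulus. By Lemma 3.3, distinct resolved annuli require distinct elements of the chain. Hence at least half the annuli are unresolved, and
$$
|u-v|_{H^1}\ge c_0\sqrt{m/2}.
$$
Normalization gives $cn^{-1/2}$. ∎

The last example also shows that Theorem 2.1 fails for $q=2$. A geometrically graded, shape-regular mesh with $O(m)$ elements approximates this $u$ within $c_0\sqrt m/4$. It has $\|h_{\mathcal T}^{-1}\|_{L^2}=O(\sqrt n)$, yet its Dirichlet space is not contained in $\overline{\Sigma^p(\mathcal K_n)}$.

### 3.3. Two consequences

**Example 3.4 (Energy minimization).** Let $u\in H_0^1(\Omega)$ minimize $J(v)=\frac12a(v,v)-f(v)$, where $a$ is symmetric, bounded and coercive. Suppose $u\in W^{k+1,\tau}$, with $k,\tau$ as in Theorem 3.1 and $(k,\tau)\ne(1,1)$. We have $J(v)-J(u)=\frac12a(u-v,u-v)$. Therefore any network in $\Sigma_0^p(\mathcal K_n)$ whose energy is within $O(n^{-2k})$ of the infimum over this set has $H^1$ error $O(n^{-k})$.

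**Example 3.5 (Monitor functions).** Let $\rho$ be positive and Lipschitz on $\overline\Omega$, and let $q>2$, $r>1$. There is a piecewise affine homeomorphism $\Psi$ of $\overline\Omega$ such that
$$
\rho(\Psi(\xi))\,\|D\Psi(\xi)\|\le C(q,r)\big(\|\rho\|_{L^q(\Omega)}+\|\rho\|_{L^r(\partial\Omega)}\big)\quad\text{a.e.}
$$
Indeed, for small $\epsilon$, Lemma 2.2(b) gives a mesh with $h_{\mathcal T}\asymp\epsilon/\rho$. Apply the diameter bound in Theorem 2.1(ii) to a uniform mesh, with $n$ comparable to the sum of the two norms divided by $\epsilon$. Then $\|D\Psi\|\le Cn\epsilon/\rho(\Psi)$. A coordinate transformation can thus control element diameters, and not only areas, with a constant independent of the oscillation of $\rho$.

## 4. Conclusion

On the square, one finite element network with fixed connections and trainable vertices attains the rates of adaptive bisection for subcritical smoothness and zero boundary values. No factor depending on the mesh size is lost. The limited supply of boundary vertices and the limited number of nested layers are real obstructions. They account for the reduced exponent without boundary conditions and for the failure at the critical endpoint.

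The relocations constructed here are untangled but are not uniformly shape regular. We do not know whether the same rates hold under a minimum angle constraint, or whether a practical training method finds such meshes. Other domains are not treated. Lemma 2.3 holds in every dimension, but the routing and straight-line embedding arguments are planar, so the finite element theorems are proved only in two dimensions.
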